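\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\quant}{\mathsf{quant}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

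\begin{document}

\title{Sharp Rates for Regularized Optimal Transport\\ via Quantization of the Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the error of divergence-regularized optimal transport for semiconcave costs and any number of marginals. No density, nondegeneracy or regularity of an optimal plan is assumed, and second moments suffice in the entropic case. The rate is governed by a sum of exponents, one for each marginal but the first. An arbitrary marginal on $\R^d$ contributes $d/2$. A marginal with quantization rate $n^{-1/s}$, where $s\le d$ is an integer, contributes $\sum_{j=1}^d 2^{-\lceil j/s\rceil}$; for other $s$ the exponent solves a finite-dimensional max-min problem. These exponents are optimal, already for quadratic cost. For $L^\rho$ regularization we also find the critical moment condition.
\end{abstract}

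\section{Introduction}

Given probability measures $\mu_i$ on $\R^{d_i}$, a cost $c$ and an $f$-divergence $D_f$, consider
\[
\OT_{f,\eps}:=\inf_{\pi\in\Pi(\mu_1,\dots,\mu_N)}\int c\,d\pi+\eps D_f(\pi,\mu_1\otimes\cdots\otimes\mu_N).
\]
This value is commonly computed as a proxy for the unregularized value $\OT$, and one would like to control the error using only the data of the problem. The typical estimates read
\begin{equation}\label{eq:preview}
\begin{aligned}
\OT_{f,\eps}-\OT&\le \beta\eps\log(1/\eps)+K\eps &&\text{for relative entropy},\\
\OT_{f,\eps}-\OT&\le K\eps^{\frac1{(\rho-1)\beta+1}} &&\text{for $L^\rho$ regularization},
\end{aligned}
\end{equation}
and the question is how small $\beta$ can be.

Eckstein and Nutz \cite{EN} gave two answers. If $\mu_i$ can be quantized at rate $n^{-1/s_i}$ and the cost is of Lipschitz type, one can take $\beta=\sum_{i\ge2}s_i$. Their main theorem \cite[Theorem~3.8]{EN} concerns costs with bounded second derivative and yields $\beta=(N-1)/(2\alpha)$, provided that an \emph{optimal plan} can be quantized at rate $n^{-\alpha}$. For divergences other than relative entropy, it is limited to $N=2$ and to concave $f(x)/x$. The hypothesis on the plan must be supplied by a regularity theorem. This is done in \cite{EN} for two marginals and quadratic or nondegenerate costs; for degenerate costs or $N>2$, optimal plans may have larger dimension than the marginals.

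Our main result (Theorem~\ref{th:main}) removes the hypothesis on the plan and determines the best exponent that can be deduced from the quantization rates of $\mu_2,\dots,\mu_N$. Suppose for this preview that the $s_i\le d_i$ are integers. For every semiconcave cost we obtain \eqref{eq:preview} with
\begin{equation}\label{eq:previewExp}
\beta=\sum_{i=2}^N\Lambda(s_i,d_i),\qquad \Lambda(s,d)=\sum_{j=1}^d2^{-\lceil j/s\rceil}.
\end{equation}
Thus the first $s$ ambient dimensions count $1/2$ each, the next $s$ count $1/4$ each, and so on. For instance, $\Lambda(d,d)=d/2$, $\Lambda(1,d)=1-2^{-d}$, and $\Lambda(s,d)=(s+d)/4$ if $d\le 2s$. Whenever $s<d$,
\[
s/2<\Lambda(s,d)<\min\{s,d/2\}.
\]
Hence the exponents $s$ and $d/2$ of \cite{EN} are both improved strictly, even for quadratic cost and two marginals. The natural guess $s/2$, on the other hand, is false: we show that \eqref{eq:previewExp} cannot be lowered (Proposition~\ref{pr:sharp}).

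The value $d_i/2$ is available without any quantization hypothesis. In particular, for costs with bounded second derivative, the entropic bound holds with $\beta=\frac12(\sum_i d_i-\max_i d_i)$ for \emph{all} marginals with finite second moments. The theorem also covers general divergences for any $N$, under a moment condition. For example, if all $d_i=d\ge3$ and the marginals have a moment of order $q>2d/(d-2)$, every superlinear divergence is allowed. For $L^\rho$ regularization and arbitrary marginals on $\R^d$, our moment condition is optimal up to its borderline case (Proposition~\ref{pr:moments}).

The proof has two main steps. First, we pair each coordinate $x_i$ of an optimal plan with $y_i=Bx_i-\nabla_{x_i}c(x)$, where $B$ is the semiconcavity constant. The law of $(x_i,y_i)$ is an optimal plan for the \emph{quadratic} cost, and the price of resampling $x_i$ within the cells of a partition is at most the conditional covariance of $x_i$ and $y_i$. Second, we count the cells needed to make $\br{x-x',y-y'}$ small on a cyclically monotone set. Here Euclidean balls are inefficient. We use products of mutually polar ellipsoids, and compare volumes in the coordinates $x+\delta y$ for several scales $\delta$ at once. The competition between these scales produces \eqref{eq:previewExp}.

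Several ingredients are borrowed. Resampling within cells is the idea behind the block approximation of \cite{CDPS} and the couplings of \cite{EN}, and we follow \cite{EN} in bounding the divergence through the masses of the cells. The coordinate $x+y$ is due to Minty \cite{Minty}; see \cite{AA,MPW}, and \cite{CPT,EN} for its use in the present problem. Normalizing sublevel sets of a convex function by ellipsoids, and comparing neighboring ones, is standard for the Monge--Amp\`ere equation \cite{Caffarelli,CG}. Packing arguments that combine Macbeath regions with polarity were developed for polytope approximation in \cite{AAFM,AFM}.

Besides \cite{EN}, the closest results are those of Carlier, Pegon and Tamanini \cite[Proposition~3.4]{CPT} for $N=2$ and of Nenna and Pegon \cite[Theorem~3.7]{NP} for general $N$. They obtain the entropic bound with $\beta=\frac12(\sum_i d_i-\max_i d_i)$ without nondegeneracy, for compactly supported marginals with bounded densities; in \cite{NP}, these live on $C^2$ submanifolds of dimensions $d_i$. Their integral Alexandrov estimate requires the density bounds, which we remove also on submanifolds (Remark~\ref{rk:manifold}). For two marginals and bilinear costs, the coefficient $d/2$ under second moments is given in \cite[Proposition~4.1]{PPT}. When one marginal is Gaussian, \cite{Liu} gives two-sided bounds, up to constant factors, through a rate-distortion integral.

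A different line of work seeks finer asymptotics for absolutely continuous marginals; see \cite{CT,GGM,MS,Pal} and the recent papers \cite{CGN,NPPT}. The latter two identify exact constants, assuming regularity of the Brenier potential or of the contact set. We do not attempt to identify the constant $K$. It is also observed in \cite[Remark~2.3]{CGN}, and the discussion following it, that the $L^\rho$ bound of \cite[Corollary~3.14]{EN} requires $\rho\le2$. Our moment condition describes what remains true for larger $\rho$ and $N$.

Section~\ref{se:prelim} fixes the setting and defines the exponents. The main theorem is stated and proved in Section~\ref{se:main}, and Section~\ref{se:sharp} contains the lower bounds. Elementary properties of the exponent are verified in Appendix~\ref{se:app}.

\section{Preliminaries}\label{se:prelim}

\subsection{Setting and Notation}

Let $N\ge2$, let $X_i\subset\R^{d_i}$ be closed and set $X=X_1\times\cdots\times X_N$. We write $\cP_q$ for the probability measures with finite $q$-th moment. The marginals are $\mu_i\in\cP_2(X_i)$, their product is $P$, and $\Pi(\mu_1,\dots,\mu_N)$ is the set of their couplings. The cost $c:X\to\R$ is continuous with at most quadratic growth, so that $\OT:=\inf_{\pi\in\Pi(\mu_1,\dots,\mu_N)}\int c\,d\pi$ is finite and attained. The letter $K$ denotes constants that may change from line to line but never depend on $\eps$ or on the scale parameter $h$ used below.

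\begin{definition}
We call $c$ \emph{semiconcave} if there are $B\ge0$ and Borel maps $g_i:X\to\R^{d_i}$ of at most linear growth such that
\begin{equation}\label{eq:sc}
c(x')\le c(x)+\sum_{i=2}^N\Big(\br{g_i(x),x_i'-x_i}+\frac B2|x_i'-x_i|^2\Big)
\end{equation}
for all $x,x'\in X$ with $x_1=x_1'$.
\end{definition}

By Taylor's formula, this holds if $X$ is convex and $c$ has bounded second derivative. Using a cut-off, it also holds if $X$ is compact and $c$ is $C^2$ near $X$.

The function $f:\R_+\to\R$ is continuous and strictly convex, with $f(1)=0$ and $f(x)/x\to\infty$ as $x\to\infty$. We set $D_f(\pi,P)=\int f(d\pi/dP)\,dP$ if $\pi\ll P$, and $D_f(\pi,P)=\infty$ otherwise. We assume that
\[
\varphi(x):=f(x)/x\quad\text{is nondecreasing on }(0,\infty),
\]
which implies $f(0)\le0$. This is no restriction: adding a multiple of $x-1$ to $f$ leaves $D_f$ unchanged and achieves $f(0)=0$, and then $\varphi$ is nondecreasing by convexity.

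A set $\Gamma\subset\R^d\times\R^d$ is \emph{cyclically monotone} if $\sum_{k=1}^n\br{x_{k+1}-x_k,y_k}\le0$ whenever $(x_k,y_k)\in\Gamma$ and $x_{n+1}=x_1$. We use three classical facts.
\begin{itemize}
\item[(a)] If $\gamma\in\cP_2(\R^d\times\R^d)$ maximizes $\int\br{x,y}\,d\gamma$ given its marginals, then $\spt\gamma$ is cyclically monotone \cite[Theorem~5.10]{Villani}.
\item[(b)] A nonempty cyclically monotone set $\Gamma$ lies in the graph of $\partial u$ for a proper convex function $u$, which is a supremum of affine functions with slopes in the second projection of $\Gamma$ \cite[Theorem~24.8 and its proof]{Rock}.
\item[(c)] For every convex body $Q\subset\R^d$ there are a point $\eta_0$ and a centered ellipsoid $\cE$ with $\eta_0+\cE\subset Q\subset\eta_0+d\cE$ \cite{John}.
\end{itemize}

\subsection{Quantization and Admissible Exponents}

As in \cite{EN}, we say that $\mu\in\cP_p(\R^d)$ satisfies $\quant_p(C,\alpha)$ if for every $n\ge1$ there is a probability $\mu^n$ on at most $n$ points with $W_p(\mu^n,\mu)\le Cn^{-\alpha}$, where $W_p$ is the Wasserstein distance. For example, this holds with $\alpha=1/s$ and any $p$ if $\spt\mu$ can be covered by $K\delta^{-s}$ balls of radius $\delta$ for all $\delta\le1$.

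Fix a real number $s\in(0,d]$. For $t\in[0,1]$ and $\ell\in\R_+^d$, define
\[
F(t,\ell):=s(1-t)+\sum_{j=1}^d\psi(t,\ell_j),\qquad \psi(t,r):=\min\{r,(t-r)_+\}.
\]
Note that $\psi(t,r)$ is the length of $[r,2r]\cap[0,t]$. For a nonempty closed set $T\subset[0,1]$, let
\begin{equation}\label{eq:Lambda}
\Lambda_T(s,d):=\max_{\ell\in[0,1/2]^d}\ \min_{t\in T}F(t,\ell),\qquad \Lambda(s,d):=\Lambda_{[0,1]}(s,d).
\end{equation}
The maximum is unchanged if $\ell$ ranges over $\R_+^d$, because $\psi(t,r)\le\psi(t,1/2)$ for $r\ge1/2$. We also need the explicit quantity
\[
\bar\Lambda(s,d):=\int_0^d2^{-\lceil x/s\rceil}\,dx .
\]

\begin{lemma}[Properties of the exponent]\label{le:exp}
Let $0<s\le d$, and omit the arguments $(s,d)$.
\begin{itemize}
\item[(i)] $\Lambda$ is the infimum of $\Lambda_T$ over finite sets $T$, and $\Lambda_{\{1\}}=d/2$.
\item[(ii)] There is a finite set $T$ with $\Lambda_T\le\bar\Lambda$.
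\item[(iii)] If $s$ is an integer, then $\Lambda=\bar\Lambda=\sum_{j=1}^d2^{-\lceil j/s\rceil}$.
\item[(iv)] If $s<d$, then $s/2<\Lambda\le\bar\Lambda<\min\{s,d/2\}$.
\item[(v)] There is $\ell\in[0,1/2]^d$ with $\sum_j\ell_j=\Lambda$ and $F(t,\ell)\ge\Lambda$ for all $t\in[0,1]$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{se:app}.

\begin{definition}\label{de:adm}
A number $\beta>0$ is \emph{$p$-admissible} for $\mu\in\cP_p(\R^d)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\beta=d/2$;
\item[(ii)] $\mu$ satisfies $\quant_p(C,1/s)$ for some $C\ge0$ and $s\in(0,d]$, and either $\beta=\bar\Lambda(s,d)$ or $\beta>\Lambda(s,d)$.
\end{itemize}
\end{definition}

For integer $s$, case (ii) includes $\beta=\Lambda(s,d)$. By Lemma~\ref{le:exp}, admissibility yields $s$, $C$ and a finite set $T$ with $\Lambda_T(s,d)\le\beta$ such that, for all $h\in(0,1)$ and $t\in T$, some set $Y_t\subset\R^d$ satisfies
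\begin{equation}\label{eq:nets}
\#Y_t\le2h^{-s(1-t)},\qquad \|\dist(\cdot,Y_t)\|_{L^p(\mu)}\le Ch^{1-t}.
\end{equation}
Indeed, in case (i) take $s=d$, $T=\{1\}$ and $Y_1=\{0\}$. In case (ii) take $Y_t=\spt\mu^n$ with $n=\lceil h^{-s(1-t)}\rceil$.

\subsection{Decompositions}

A \emph{decomposition} of $\gamma\in\cP_2(\R^d\times\R^d)$ is a finite or countable convex combination $\gamma=\sum_am_a\gamma_a$ of probability measures, with $m_a>0$. Its size is described by a random variable $M$ that equals $1/m_a$ when the index $a$ is drawn with probability $m_a$. Thus $\E M$ is the number of components and $\E\log M$ is the entropy of the weights. Its \emph{distortion} is
\[
\Delta:=\sum_am_a\iint\br{x-x',y}\,\gamma_a(dx,dy)\,\gamma_a(dx',dy').
\]
By symmetry, the integrand can be replaced by $\frac12\br{x-x',y-y'}$. A component concentrated on a set $A$ therefore contributes at most $\frac12m_a\osc(A)$, where
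\[
\osc(A):=\sup\{\br{x-x',y-y'}:(x,y),(x',y')\in A\}.
\]

\section{Main Results}\label{se:main}

\subsection{Rate for Semiconcave Costs}

\begin{theorem}\label{th:main}
Let $2\le p\le q<\infty$, let $\mu_i\in\cP_q(X_i)$ for $i=1,\dots,N$, and let $c$ be semiconcave. For $i=2,\dots,N$, let $\beta_i$ be $p$-admissible for $\mu_i$, and set $\beta=\sum_{i=2}^N\beta_i$.
\begin{itemize}
\item[(i)] Let $f(x)=x\log x$. There is $K$ such that
\[
\OT_{f,\eps}-\OT\le\beta\eps\log(1/\eps)+K\eps,\qquad\eps\in(0,1].
\]
\item[(ii)] Let $q>2$ and set
\[
\vartheta:=1-\frac1p-\frac1q>0,\qquad\sigma_0:=\sum_{i=2}^N(1-\vartheta\beta_i)_+ .
\]
Suppose that $x\mapsto\varphi(x^\sigma)$ is concave on $[1,\infty)$ for some $\sigma>\sigma_0$, or that $\vartheta\beta_i>1$ for all $i\ge2$. Let $S_\eps>1$ be the unique solution of $S\varphi(S^\beta)=1/\eps$. There is $K$ such that
\[
\OT_{f,\eps}-\OT\le K/S_\eps,\qquad\eps\in(0,1].
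\]
\end{itemize}
\end{theorem}

As $\sigma_0<N-1$, part (ii) always applies if $\varphi(x^{N-1})$ is concave. For $N=2$ this is the concavity assumption of \cite[Theorem~3.8\,(ii)]{EN}.

\begin{example}[$L^\rho$ regularization]\label{ex:power}
Let $f(x)=(x^\rho-1)/\rho$ with $\rho>1$. Then $\varphi(x)=(x^{\rho-1}-x^{-1})/\rho$, and $\varphi(x^\sigma)$ is concave for $\sigma=1/(\rho-1)$. Moreover, $1/\eps\le S_\eps^{(\rho-1)\beta+1}$. Hence, for $q>2$,
\[
\OT_{f,\eps}-\OT\le K\eps^{\frac1{(\rho-1)\beta+1}}\qquad\text{whenever }(\rho-1)\sigma_0<1 .
\]
\end{example}

Taking $p=q$ and $\beta_i=d_i/2$, and listing a marginal of largest dimension first, gives a statement in which only moments are assumed.

\begin{corollary}[Arbitrary marginals]\label{co:arb}
Let $X$ be convex, let $c$ have bounded second derivative and let $\mu_i\in\cP_q(X_i)$ for all $i$, where $q\ge2$. Set $\beta=\frac12(\sum_id_i-\max_id_i)$ and let $\eps\in(0,1]$.
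\begin{itemize}
\item[(i)] For $f(x)=x\log x$, we have $\OT_{f,\eps}-\OT\le\beta\eps\log(1/\eps)+K\eps$.
\item[(ii)] Let all $d_i=d$, $q>2$ and $f(x)=(x^\rho-1)/\rho$. Then $\OT_{f,\eps}-\OT\le K\eps^{1/((\rho-1)\beta+1)}$ if
\begin{equation}\label{eq:moment}
(N-1)(\rho-1)\Big(1-\frac d2+\frac dq\Big)<1.
\end{equation}
\item[(iii)] Let all $d_i=d\ge3$ and $q>2d/(d-2)$. Then $\OT_{f,\eps}-\OT\le K/S_\eps$ for every $f$.
\end{itemize}
\end{corollary}

The proof of Theorem~\ref{th:main} occupies the rest of this section.

\subsection{Reduction to Cyclically Monotone Pairs}

Let $\xi=(\xi_1,\dots,\xi_N)$ be a random vector whose law $\pi^*$ attains $\OT$. For $i\ge2$, set
\[
\zeta_i:=B\xi_i-g_i(\xi),\qquad\gamma_i:=\operatorname{Law}(\xi_i,\zeta_i).
\]
The first marginal of $\gamma_i$ is $\mu_i$. As $g_i$ has linear growth, $\gamma_i\in\cP_q$ if all the $\mu_j$ are in $\cP_q$.

\begin{lemma}[Resampling]\label{le:reduce}
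Each $\gamma_i$ has cyclically monotone support. Given decompositions of $\gamma_2,\dots,\gamma_N$ with distortions $\Delta_i$, the associated variables $M_i$ can be realized on one probability space so that
\begin{equation}\label{eq:reduce}
\OT_{f,\eps}-\OT\le\sum_{i=2}^N\Delta_i+\eps\,\E\varphi(M_2\cdots M_N).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi'=(\xi_1,\xi_2',\dots,\xi_N')$, where the $\xi_i'\sim\mu_i$ are defined on an extension of the probability space. Since $\xi_i$ and $\xi_i'$ have the same law, $\frac12\E|\xi_i'-\xi_i|^2=\E\br{\xi_i-\xi_i',\xi_i}$. Optimality and \eqref{eq:sc} thus give
\begin{equation}\label{eq:compare}
0\le\E c(\xi')-\OT\le\sum_{i=2}^N\E\br{\xi_i-\xi_i',\zeta_i}.
\end{equation}
Fix $i$ and take $\xi_j'=\xi_j$ for $j\ne i$. By gluing, any coupling of the two marginals of $\gamma_i$ can be realized as the law of $(\xi_i',\zeta_i)$. Hence \eqref{eq:compare} shows that $\gamma_i$ maximizes $\int\br{x,y}\,d\gamma_i$ given its marginals, and the first claim follows from fact (a).

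Now let $\gamma_i=\sum_am_{i,a}\gamma_{i,a}$ and denote by $\mu_{i,a}$ the first marginal of $\gamma_{i,a}$. Given $\xi$, draw independent labels $U_2,\dots,U_N$, where $U_i=a$ has probability $m_{i,a}\frac{d\gamma_{i,a}}{d\gamma_i}(\xi_i,\zeta_i)$. Set $M_i=1/m_{i,U_i}$. Given $\xi$ and $U=(U_2,\dots,U_N)$, draw independent $\xi_i'\sim\mu_{i,U_i}$. Then the law $\pi$ of $\xi'$ belongs to $\Pi(\mu_1,\dots,\mu_N)$. Conditionally on $U_i=a$, the pair $(\xi_i,\zeta_i)$ has law $\gamma_{i,a}$ and is independent of $\xi_i'\sim\mu_{i,a}$. The right-hand side of \eqref{eq:compare} therefore equals $\sum_i\Delta_i$.

For $a=(a_2,\dots,a_N)$, let $r_a$ be the density of $\bigotimes_{i\ge2}\mu_{i,a_i}$ with respect to $P':=\bigotimes_{i\ge2}\mu_i$. Since $m_{i,a_i}\mu_{i,a_i}\le\mu_i$, we have $r_a\le\prod_im_{i,a_i}^{-1}$. Moreover,
\[
\frac{d\pi}{dP}(x)=\sum_a\mathbb P(U=a\mid\xi_1=x_1)\,r_a(x_2,\dots,x_N).
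\]
Jensen's inequality, $f(0)\le0$ and the monotonicity of $\varphi$ yield
\[
D_f(\pi,P)\le\sum_a\mathbb P(U=a)\int_{\{r_a>0\}}r_a\varphi(r_a)\,dP'\le\E\varphi(M_2\cdots M_N).\qedhere
\]
\end{proof}

\subsection{Covering a Cyclically Monotone Set}

The next result is the geometric core of the paper. For $T=\{1\}$ it gives $Kh^{-d/2}$ cells, a count that also follows by cutting Minty's coordinate $x+y$ into cubes of side $\sqrt h$. The gain from the other scales relies on cells adapted to $\Gamma$.

\begin{proposition}\label{pr:cover}
Let $0<s\le d$, $h\in(0,1)$, and let $T\subset[0,1]$ be finite and nonempty. Let $\Gamma\subset\R^d\times\{|y|\le1\}$ be Borel and cyclically monotone. Suppose that for each $t\in T$, the first projection of $\Gamma$ is covered by at most $2h^{-s(1-t)}$ closed balls of radius $h^{1-t}$. Then $\Gamma$ can be partitioned into at most $Kh^{-\Lambda_T(s,d)}$ Borel sets $A$ with $\osc(A)\le Kh$, where $K$ depends only on $d$ and $\#T$.
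\end{proposition}

\begin{proof}
We may assume $\Gamma\neq\emptyset$. By fact (b), $\Gamma$ lies in the graph of $\partial u_0$ for a finite, $1$-Lipschitz convex function $u_0$. Let $w(x)=\sqrt{1+|x|^2}$ and $u=u_0+w$. The homeomorphism $(x,y)\mapsto(x,y+\nabla w(x))$ preserves the first projection and does not decrease $\osc$. Replacing $\Gamma$ by its image, we may thus assume that $\Gamma$ lies in the graph of $\partial u$. As $u$ is $2$-Lipschitz, its conjugate $u^*$ is infinite outside the ball of radius $2$. Write
\[
\Phi(a,b):=u(a)+u^*(b)-\br{a,b}\in[0,\infty].
\]

\medskip\noindent\emph{Step 1: A pair of ellipsoids at each point.}
Fix $z=(x,y)\in\Gamma$ and let $v(\xi)=u(x+\xi)-u(x)-\br{\xi,y}$. Then $v\ge0$, $v(0)=0$, $v^*\ge0$ and
\begin{equation}\label{eq:Phi}
\Phi(x+\xi,y+\eta)=v(\xi)+v^*(\eta)-\br{\xi,\eta}.
\end{equation}
Moreover, $v(\xi)\ge w(x+\xi)-w(x)-\br{\xi,\nabla w(x)}\to\infty$ as $|\xi|\to\infty$. Hence $Q:=\{v\le h\}$ is a convex body with the origin in its interior, and so is
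\[
Q^*:=\{\eta:\br{\xi,\eta}\le h\text{ for all }\xi\in Q\}.
\]
We have $v^*\le h$ on $Q^*$. Indeed, let $\eta\in Q^*$. If $\xi\in Q$, then $\br{\xi,\eta}-v(\xi)\le h$. If $\xi\notin Q$, then $h\xi/v(\xi)\in Q$ by convexity, so that $\br{\xi,\eta}\le v(\xi)$.

By fact (c), choose $\eta_0$ and $\cE$ with $\eta_0+\cE\subset Q^*\subset\eta_0+d\cE$. Let $\|\cdot\|_z^*$ be the norm for which $\cE=\{\|\eta\|_z^*\le h\}$, and let $\|\cdot\|_z$ be its dual norm. Since $0\in Q^*$, we have $\|\eta_0\|_z^*\le dh$ and hence $Q^*\subset\{\|\eta\|_z^*\le2dh\}$. The bipolar theorem gives $\{\|\xi\|_z\le\frac1{2d}\}\subset Q$. In summary,
\[
v\le h\ \text{ on }\{\|\xi\|_z\le\tfrac1{2d}\},\qquad v^*\le h\ \text{ on }\{\|\eta-\eta_0\|_z^*\le h\}.
\]
By the Fenchel--Young inequality, it follows that for all $\xi,\eta$,
\[
v(\xi)\ge\br{\xi,\eta_0}+h\|\xi\|_z-h,\qquad v^*(\eta)\ge\tfrac1{2d}\|\eta\|_z^*-h .
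\]
Define the ellipsoids
\[
A_z:=\{a:\|a-x\|_z\le\tfrac1{4d}\},\qquad A_z^*:=\{b:\|b-y-\eta_0\|_z^*\le\tfrac h2\}.
\]
Inserting the preceding bounds into \eqref{eq:Phi}, we find for $a\in A_z$, $b\in A_z^*$ and arbitrary $a',b'\in\R^d$ that
\begin{align}
\|b-y\|_z^*&\le2dh,& \Phi(a,b)&\le3h,\label{eq:inside}\\
\Phi(a',b)&\ge\tfrac h2\|a'-x\|_z-h,& \Phi(a,b')&\ge\tfrac1{4d}\|b'-y\|_z^*-h.\label{eq:outside}
\end{align}

\medskip\noindent\emph{Step 2: Neighbors are close.}
Call $z=(x,y)$ and $z'=(x',y')$ in $\Gamma$ \emph{neighbors} if there are $(a,b)\in A_z\times A_z^*$ and $(a',b')\in A_{z'}\times A_{z'}^*$ with $\br{a-a',b-b'}\le0$. This relation is reflexive and symmetric. For such points,
\[
\Phi(a,b')+\Phi(a',b)=\Phi(a,b)+\Phi(a',b')+\br{a-a',b-b'}\le6h .
\]
By \eqref{eq:outside} and \eqref{eq:inside}, this gives $\|b'-y\|_z^*\le28dh$ and $\|b'-b\|_z^*\le30dh$. Symmetrically, $\|b'-b\|_{z'}^*\le30dh$. For any $a''\in A_{z'}$ we have $\|a''-a'\|_{z'}\le\frac1{2d}$, and therefore
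\[
\Phi(a'',b)=\Phi(a'',b')+\Phi(a',b)-\Phi(a',b')+\br{a''-a',b'-b}\le3h+6h+15h .
\]
Now \eqref{eq:outside} yields $\|a''-x\|_z\le50$ for all $a''\in A_{z'}$. As $A_{z'}$ is symmetric about $x'$, we deduce
\[
\|x'-x\|_z\le50,\qquad\|\cdot\|_z\le200d\,\|\cdot\|_{z'} .
\]
Exchanging $z$ and $z'$ in the second inequality and passing to dual norms gives $\|\cdot\|_z^*\le200d\,\|\cdot\|_{z'}^*$. Consequently,
\[
\|y'-y\|_z^*\le200d\,\|y'-b'\|_{z'}^*+\|b'-y\|_z^*\le428d^2h .
\]
All neighbors of $z$ thus lie in the closed set
\[
V_z:=\{(x',y'):\|x'-x\|_z\le50,\ \|y'-y\|_z^*\le428d^2h\},
\]
and $\osc(V_z)\le10^5d^2h$ because the two norms are dual.

\medskip\noindent\emph{Step 3: Packing at several scales.}
Let $Z\subset\Gamma$ be a finite set in which no two distinct points are neighbors. For every $\delta>0$, the sets $A_z+\delta A_z^*$, $z\in Z$, are disjoint: if $a+\delta b=a'+\delta b'$, then $\br{a-a',b-b'}=-\delta|b-b'|^2\le0$.

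Fix $z=(x,y)\in Z$. As $u^*$ is finite on $y+\eta_0+\cE$, this set lies in the ball of radius $2$ about the origin, and so does $A_z^*$. We can therefore write the semi-axes of $\cE$ as $2h^{\ell_j}$ with $\ell=\ell(z)\in\R_+^d$. Let $e_1,\dots,e_d$ be the corresponding orthonormal directions. In these directions, $A_z^*$ has semi-axes $h^{\ell_j}$ and $A_z$ has semi-axes $h^{1-\ell_j}/(8d)$.

Let $t\in T$ and $\delta=h^{1-t}$. The convex set
\[
H_z:=\{a\in A_z:|a-x|\le\delta\}+\delta A_z^*
\]
contains the points obtained by shifting its center by $\pm r_je_j$, where
\[
r_j=\max\Big\{\min\Big\{\frac{h^{1-\ell_j}}{8d},\delta\Big\},\ \delta h^{\ell_j}\Big\}\ge\frac{\delta}{8d}\,h^{\psi(t,\ell_j)} .
\]
Its volume is thus at least $K^{-1}\delta^dh^{\sum_j\psi(t,\ell_j)}$. On the other hand, $H_z$ lies within distance $3\delta$ of $x$. The disjoint sets $H_z$, $z\in Z$, are therefore contained in a union of at most $2\delta^{-s}$ balls of radius $4\delta$. Comparing volumes, we obtain
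\[
\sum_{z\in Z}h^{F(t,\ell(z))}\le K,\qquad t\in T.
\]
For each $z$, some $t\in T$ satisfies $F(t,\ell(z))\le\Lambda_T(s,d)$. Summing over $t\in T$ now gives $\#Z\le Kh^{-\Lambda_T(s,d)}$.

Finally, choose $Z$ of maximal cardinality. Every point of $\Gamma$ is a neighbor of a point of $Z$, so the sets $V_z$, $z\in Z$, cover $\Gamma$. Intersecting them with $\Gamma$ and removing overlaps gives the partition.
\end{proof}

\subsection{From Coverings to Decompositions}

Two issues remain. Quantization controls distances only on average, and cells of very small mass are expensive when $\varphi$ grows quickly. The next result handles both. We write $\|M\|_{1/\sigma}=(\E M^{1/\sigma})^\sigma$ for $\sigma>0$; for $\sigma=0$ this means the essential supremum.

\begin{proposition}\label{pr:decomp}
Let $2\le p\le q<\infty$ and $\vartheta=1-\frac1p-\frac1q$. Let $\gamma\in\cP_q(\R^d\times\R^d)$ have cyclically monotone support, and let $\beta$ be $p$-admissible for its first marginal.
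\begin{itemize}
\item[(i)] For each $h\in(0,1]$, there is a decomposition with $\Delta\le Kh$ and $\E\log M\le\beta\log(1/h)$.
\item[(ii)] Let $\vartheta>0$, $\sigma\ge0$ and $\sigma>1-\vartheta\beta$. For each $h\in(0,1]$, there is a decomposition with $\Delta\le Kh$ and $\|M\|_{1/\sigma}\le h^{-\beta}$.
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to treat $h<1$ and to bound $\exp(\E\log M)$, respectively $\|M\|_{1/\sigma}$, by $K_0h^{-\beta}$ for a constant $K_0\ge1$. Indeed, one then applies the result with $K_0^{1/\beta}h$ in place of $h$ if this number is less than one. Otherwise one uses the trivial decomposition, for which $M=1$ and $\Delta$ is a finite constant.

\medskip\noindent\emph{Step 1: A countable partition.}
Let $\Gamma=\spt\gamma$ and take $T$ and $Y_t$ as in \eqref{eq:nets}. Set
\[
W(x)=\max\Big\{1,\ \max_{t\in T}h^{t-1}\dist(x,Y_t)\Big\},\qquad V(y)=\max\{1,|y|\}.
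\]
For integers $j,k\ge0$, let $\Gamma_{jk}$ be the part of $\Gamma$ where $\lceil\log_2W\rceil=j$ and $\lceil\log_2V\rceil=k$. Define $R_h=2^{j+k}$ on $\Gamma_{jk}$. As $R_h\le4WV$, H\"older's inequality and \eqref{eq:nets} give
\begin{equation}\label{eq:R}
\int_GR_h\,d\gamma\le K\gamma(G)^\vartheta\quad\text{for Borel }G\subset\Gamma .
\end{equation}
In particular, $\int R_h\,d\gamma\le K$ and $\gamma(\Gamma_{jk})\le K2^{-j-k}$.

The image of $\Gamma_{jk}$ under $(x,y)\mapsto(2^{-j}x,2^{-k}y)$ satisfies the hypotheses of Proposition~\ref{pr:cover}. Thus $\Gamma_{jk}$ splits into at most $Kh^{-\beta}$ cells with $\osc\le Kh2^{j+k}$. Let $\cA_h$ be the resulting partition of $\Gamma$. The corresponding decomposition satisfies $\Delta\le Kh\int R_h\,d\gamma\le Kh$. Give each cell in $\Gamma_{jk}$ the weight $2^{-j-k-2}h^\beta/K$. These weights sum to at most one, so Gibbs' inequality yields
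\[
\E\log M\le\log(4Kh^{-\beta})+\int\log R_h\,d\gamma .
\]
The last integral is bounded uniformly in $h$, and (i) follows.

For later use, note that for any fixed $\delta\in(0,1)$ and all $\theta>0$,
\begin{equation}\label{eq:small}
\sum_{A\in\cA_h}\min\{\gamma(A),\theta h^\beta\}\le K\sum_{j,k}\min\{2^{-j-k},\theta\}\le K\theta^{1-\delta}\sum_{j,k}2^{-\delta(j+k)}\le K\theta^{1-\delta}.
\end{equation}

\medskip\noindent\emph{Step 2: Parameters for (ii).}
We choose $\lambda\ge0$ and $\delta\in(0,1)$ such that $\omega:=(1-\delta)(\lambda+\beta)$ satisfies
\begin{equation}\label{eq:param}
\omega\vartheta>1,\qquad \lambda<\sigma\omega\ \text{ if }\sigma>0,\qquad\lambda=0\ \text{ if }\sigma=0 .
\end{equation}
If $\vartheta\beta>1$, take $\lambda=0$ and $\delta$ small. Otherwise $\sigma>0$, and $\lambda_0:=1/\vartheta-\beta\ge0$ satisfies $\lambda_0=(1-\vartheta\beta)(\lambda_0+\beta)<\sigma(\lambda_0+\beta)$. In that case take $\lambda$ slightly larger than $\lambda_0$, and then $\delta$ small.

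\medskip\noindent\emph{Step 3: Passing light cells to coarser scales.}
Let $h_l=2^lh$, and let $L\ge1$ be the integer with $1\le h_L<2$. Start from $G_0=\Gamma$. For $l=0,\dots,L-1$, \emph{accept} those sets $A\cap G_l$, $A\in\cA_{h_l}$, whose mass is at least
\[
2^{-\lambda l}h^\beta=2^{-(\lambda+\beta)l}h_l^\beta ,
\]
and let $G_{l+1}$ be the union of the others. By \eqref{eq:small} at scale $h_l$, we have $\gamma(G_{l+1})\le K2^{-\omega l}$. After enlarging $K$,
\[
\gamma(G_l)\le K2^{-\omega l},\qquad l=0,\dots,L .
\]
The remainder $G_L$ may itself be too light, so we add to it a small fraction of all other cells. Let $\tau=2^{-(\lambda+\beta)L-1}\le\frac12$. Before normalization, the components of generation $l<L$ are the measures $(1-\tau)\gamma|_A$ for the sets $A$ accepted at stage $l$. The single component of generation $L$ is $\chi\gamma$, where $\chi=\tau+(1-\tau)\mathbf 1_{G_L}$. Its mass $m_*$ satisfies $\tau\le m_*\le K2^{-\omega L}$, and $\tau\ge K^{-1}2^{-\lambda L}h^\beta$. These components sum to $\gamma$.

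For each $l\le L$, generation $l$ has total mass at most $K2^{-\omega l}$, and $M\le K2^{\lambda l}h^{-\beta}$ on it. If $\sigma=0$, this gives $M\le Kh^{-\beta}$. If $\sigma>0$, then \eqref{eq:param} gives
\[
\E M^{1/\sigma}\le Kh^{-\beta/\sigma}\sum_{l\ge0}2^{(\lambda/\sigma-\omega)l}\le Kh^{-\beta/\sigma}.
\]

It remains to bound the distortion. By \eqref{eq:R}, generation $l<L$ contributes at most
\[
Kh_l\int_{G_l}R_{h_l}\,d\gamma\le Kh\,2^{(1-\omega\vartheta)l},
\]
and the sum of these terms is at most $Kh$ by \eqref{eq:param}. By H\"older's inequality and $0\le\chi\le1$, the last component contributes at most
\[
\int|x||y|\chi\,d\gamma+\frac1{m_*}\int|x|\chi\,d\gamma\int|y|\chi\,d\gamma\le2\|x\|_{L^p(\gamma)}\|y\|_{L^q(\gamma)}\,m_*^\vartheta\le K2^{-L}\le Kh.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{le:reduce}, Proposition~\ref{pr:decomp} applies to each $\gamma_i$ with the exponent $\beta_i$.

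(i) Use Proposition~\ref{pr:decomp}\,(i) with $h=\eps$. As $\varphi=\log$, the right-hand side of \eqref{eq:reduce} is at most $K\eps+\eps\sum_i\beta_i\log(1/\eps)$.

(ii) On $[1,\infty)$, the function $S\mapsto S\varphi(S^\beta)$ is continuous, vanishes at $1$, tends to infinity and is strictly increasing where it is positive. Thus $S_\eps$ is well defined. Let $h=1/S_\eps$.

Under the concavity hypothesis, write $\sigma=\sum_{i\ge2}\sigma_i$ with $\sigma_i>(1-\vartheta\beta_i)_+$, and decompose $\gamma_i$ by Proposition~\ref{pr:decomp}\,(ii) with the parameter $\sigma_i$. The inequalities of Jensen and H\"older give
\[
\E\varphi(M_2\cdots M_N)\le\varphi\big(\|M_2\cdots M_N\|_{1/\sigma}\big)\le\varphi\Big(\prod_{i=2}^N\|M_i\|_{1/\sigma_i}\Big)\le\varphi(S_\eps^\beta).
\]
If instead $\vartheta\beta_i>1$ for all $i$, take $\sigma_i=0$. Then $M_2\cdots M_N\le S_\eps^\beta$, and the same bound follows by monotonicity. In both cases, \eqref{eq:reduce} yields
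\[
\OT_{f,\eps}-\OT\le K/S_\eps+\eps\varphi(S_\eps^\beta)=(K+1)/S_\eps.\qedhere
\]
\end{proof}

\begin{remark}[Submanifolds]\label{rk:manifold}
Suppose that $\mu_i$ is compactly supported in a $C^2$ submanifold of dimension $s_i\ge1$ and that $c$ is $C^2$ on the product of these manifolds. Then Theorem~\ref{th:main} holds with $\beta_i=s_i/2$. Indeed, using finitely many charts, write $\mu_i$ as the image of a measure $\tilde\mu_i$ on a finite union of disjoint closed balls in $\R^{s_i}$, under a map $\Psi_i$ that is $C^2$ near that union. The cost $c\circ(\Psi_1,\dots,\Psi_N)$ is semiconcave. Every coupling of the $\mu_i$ lifts to a coupling of the $\tilde\mu_i$, so the unregularized values agree, and pushing forward does not increase the divergence. This gives the bound of \cite[Theorem~3.7]{NP} without any assumption on densities.
\end{remark}

\begin{remark}[Using a rate for the plan]
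Suppose that the $g_i$ are Lipschitz and that $\pi^*$ satisfies $\quant_2(C,\alpha)$, as in \cite[Theorem~3.8]{EN}. Then $\gamma_i$ is a Lipschitz image of $\pi^*$ and inherits its rate. The Voronoi cells of a quantizer of $\gamma_i$ with $n=\lfloor h^{-1/(2\alpha)}\rfloor$ points give $\E M\le n$ and $\Delta\le Kn^{-2\alpha}\le Kh$. Hence each $\beta_i$ can be replaced by $\min\{\beta_i,\frac1{2\alpha}\}$ in Theorem~\ref{th:main}\,(i), and also in (ii) if $\varphi(x^{N-1})$ is concave. The resulting exponent never exceeds the value $(N-1)/(2\alpha)$ of \cite{EN}.
\end{remark}

\section{Sharpness}\label{se:sharp}

We first show that $\Lambda(s,d)$ is the correct exponent for every real $s\in(0,d]$, even if $\mu_1$ is uniform on a cube. For $N=2$ and $d_1=d_2$, the cost below is $|x_1-x_2|^2$. Matching lower bounds in the full-dimensional case are known for regular marginals \cite{CPT,EN,NP}; the point here is the case $s_i<d_i$.

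\begin{proposition}[Sharpness of the exponent]\label{pr:sharp}
Let $0<s_i\le d_i\le d_1$ for $i=2,\dots,N$, and set $\beta=\sum_{i\ge2}\Lambda(s_i,d_i)$. Let $X_i=[0,1]^{d_i}$, let $\mu_1$ be uniform and let
\[
c(x)=\sum_{i=2}^N\sum_{j=1}^{d_i}|x_{ij}-x_{1j}|^2 .
\]
There are marginals $\mu_2,\dots,\mu_N$, with $\mu_i$ satisfying $\quant_p(C,1/s_i)$ for all $p$, such that the following hold.
\begin{itemize}
\item[(i)] For $f(x)=x\log x$,
\[
\limsup_{\eps\to0}\frac{\OT_{f,\eps}-\OT}{\eps\log(1/\eps)}=\beta .
\]
\item[(ii)] For $f(x)=(x^\rho-1)/\rho$ with $\rho>1$, and any $\kappa>\frac1{(\rho-1)\beta+1}$,
\[
\limsup_{\eps\to0}\eps^{-\kappa}(\OT_{f,\eps}-\OT)=\infty .
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: The marginals.}
Fix an integer $G\ge\max_{i\ge2}d_i/s_i$ and define integers $o_k,n_k$ by
\[
o_1=G,\qquad n_k=ko_k,\qquad o_{k+1}=o_k+n_k+G .
\]
The intervals $[o_k-G,o_k+n_k]$ tile $[0,\infty)$. Fix $i\ge2$, drop it from the notation, and let $\ell$ be given by Lemma~\ref{le:exp}\,(v). For $j=1,\dots,d$, let $J_{j,k}$ be the set of integers in
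\[
\big(o_k+(1-2\ell_j)n_k,\ o_k+(1-\ell_j)n_k\big],
\]
and enumerate $J_j=\bigcup_kJ_{j,k}$ as $a_j(1)<a_j(2)<\cdots$. If $y\in[0,1)$ has binary digits $\omega_r(y)$, with the terminating expansion for dyadic rationals, set
\[
\tau_j(y)=\sum_{r\ge1}\omega_r(y)2^{-a_j(r)} .
\]
If $\ell_j=0$, then $J_j$ is empty and we set $\tau_j=0$. Each $\tau_j$ is nondecreasing. Let $\mu$ be the image of the uniform distribution under $y\mapsto(\tau_1(y_1),\dots,\tau_d(y_d))$.

For $m=o_k+(1-t)n_k$ with $t\in[0,1]$, the choice of $\ell$ gives
\[
\sum_j\#(J_{j,k}\cap[1,m])\le n_k\sum_j\big(\ell_j-\psi(t,\ell_j)\big)+d\le n_ks(1-t)+d\le s(m-o_k+G).
\]
Adding over the blocks, we get $\sum_j\#(J_j\cap[1,m])\le sm$ for every integer $m\ge0$. Discarding the terms with $a_j(r)>m$ thus leaves at most $2^{sm}$ possible points, and causes an error of at most $\sqrt d\,2^{-m}$. With $m=\lfloor s^{-1}\log_2n\rfloor$, we see that $\mu$ satisfies $\quant_p(2\sqrt d,1/s)$ for all $p$.

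\medskip\noindent\emph{Step 2: The duality gap.}
Restore the index $i$. Let $u_{ij}(y)=\int_0^y\tau_{ij}(w)\,dw$ for $y\in[0,1]$, let $u_{ij}^*$ be its conjugate, and set
\[
\hat c(x)=2\sum_{i\ge2}\sum_{j\le d_i}\big[u_{ij}(x_{1j})+u_{ij}^*(x_{ij})-x_{1j}x_{ij}\big]\ge0 .
\]
The difference $c-\hat c$ is a sum of bounded functions of single coordinates, and $\hat c$ vanishes under the coupling $x_{ij}=\tau_{ij}(x_{1j})$. Hence $\int c\,d\pi-\OT=\int\hat c\,d\pi$ for every coupling $\pi$. We claim that for large $k$,
\begin{equation}\label{eq:smallball}
P(\hat c<h_k)\le\theta_k,\qquad\text{where }h_k:=2^{-n_k-2o_k},\quad\theta_k:=12^{d_2+\dots+d_N}\,2^{-\beta n_k}.
\end{equation}

Under $P$, we can write $x_{ij}=\tau_{ij}(y_{ij})$ with uniform variables $y_{ij}$ that are independent of each other and of $x_1$. The bracket in $\hat c$ then equals
\begin{equation}\label{eq:bregman}
\int_{y_{ij}}^{x_{1j}}\big(\tau_{ij}(w)-\tau_{ij}(y_{ij})\big)\,dw .
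\end{equation}
Fix $(i,j)$ with $\ell:=\ell_{ij}>0$, and let $r=\#(J_{ij}\cap[1,o_k+n_k])$. For large $k$ we have $r\ge1$ and
\[
\ell n_k-1\le r\le o_k+\ell n_k+1,\qquad a_{ij}(r)\le o_k+(1-\ell)n_k .
\]
At the multiples of $2^{-r}$, the function $\tau_{ij}$ takes distinct values that are multiples of $2^{-a_{ij}(r)}$. It therefore increases by at least $2^{-a_{ij}(r)}$ on any interval of length $2\cdot2^{-r}$. If $|x_{1j}-y_{ij}|\ge3\cdot2^{-r}$, it follows that \eqref{eq:bregman} is at least $2^{-r-a_{ij}(r)}\ge h_k/2$, and then $\hat c\ge h_k$. Given $x_1$, the events $\{|x_{1j}-y_{ij}|<3\cdot2^{-r}\}$ are independent, with probabilities at most $12\cdot2^{-\ell_{ij}n_k}$. Since $\sum_{i,j}\ell_{ij}=\beta$, this proves \eqref{eq:smallball}. As $o_k/n_k\to0$, we have $\theta_k=h_k^{\beta+o(1)}$.

\medskip\noindent\emph{Step 3: Conclusion.}
Let $\pi$ be any coupling and $a=\pi(\hat c<h_k)$. Then $\int\hat c\,d\pi\ge(1-a)h_k$.

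In case (i), the data processing inequality and \eqref{eq:smallball} give $D_f(\pi,P)\ge a\log(1/\theta_k)-\log2$. For $\eps_k=h_k/\log(1/\theta_k)$, we obtain
\[
\OT_{f,\eps_k}-\OT\ge h_k-\eps_k\log2=(\beta+o(1))\,\eps_k\log(1/\eps_k).
\]
The reverse inequality for the upper limit follows from Theorem~\ref{th:main}\,(i) by letting $\beta_i\downarrow\Lambda(s_i,d_i)$.

In case (ii), H\"older's inequality gives $D_f(\pi,P)\ge(a^\rho\theta_k^{1-\rho}-1)/\rho$. Let $\eps_k=h_k\theta_k^{\rho-1}$. Using
\begin{equation}\label{eq:elem}
1-a+a^\rho/\rho\ge1/\rho,\qquad a\in[0,1],
\end{equation}
we obtain $\OT_{f,\eps_k}-\OT\ge(h_k-\eps_k)/\rho$. As $\eps_k=h_k^{(\rho-1)\beta+1+o(1)}$, the claim follows.
\end{proof}

Next, we show that the moment condition \eqref{eq:moment} is not an artifact of the proof. For $N=2$, examples of failure with $\rho>2$ were given in \cite[Remark~2.3]{CGN}.

\begin{proposition}[Sharpness of the moment condition]\label{pr:moments}
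Let $X_i=\R^d$, $c(x)=\sum_{i\ge2}|x_i-x_1|^2$ and $f(x)=(x^\rho-1)/\rho$. Let $q>2$ be such that the left-hand side of \eqref{eq:moment} exceeds $1$. Then there are $\mu_1=\dots=\mu_N\in\cP_q(\R^d)$ for which the bound of Corollary~\ref{co:arb}\,(ii) fails for every $K$.
\end{proposition}

\begin{proof}
Let $\kappa=(N-1)(\rho-1)$ and $\vartheta=1-2/q$. The hypothesis reads $\kappa(1-\vartheta d/2)>1$; in particular, $\kappa>1$. Fix a unit vector $e$ and let $\mu_i=\sum_{k\ge1}m_k\delta_{2^ke}$, with $m_k$ proportional to $k^{-2}2^{-kq}$. Then $\mu_i\in\cP_q$ and $\OT=0$.

Suppose that a coupling $\pi$ gives mass $am_k$ to the point $(2^ke,\dots,2^ke)$. All other atoms of $\mu_i$ are at distance at least $2^{k-1}$ from $2^ke$, so
\[
\int c\,d\pi\ge(1-a)4^{k-1}m_k,\qquad D_f(\pi,P)\ge(a^\rho m_k^{1-\kappa}-1)/\rho .
\]
For $\eps_k=4^{k-1}m_k^\kappa=m_k^{\kappa-1+\vartheta+o(1)}$, inequality \eqref{eq:elem} yields
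\[
\OT_{f,\eps_k}\ge(4^{k-1}m_k-\eps_k)/\rho=m_k^{\vartheta+o(1)}=\eps_k^{\frac{\vartheta}{\kappa-1+\vartheta}+o(1)} .
\]
The hypothesis is equivalent to $\frac\vartheta{\kappa-1+\vartheta}<\frac1{\kappa d/2+1}$, and the right-hand side is the exponent in Corollary~\ref{co:arb}\,(ii).
\end{proof}

\begin{remark}[Scope of the lower bounds]
Both propositions use fixed marginals and a sequence $\eps_k\to0$. This rules out better bounds under our hypotheses, but particular problems can converge faster, and we make no optimality claim if a quantization rate is also imposed on $\mu_1$. Two endpoint questions are left open: equality in \eqref{eq:moment}, and whether $\beta_i=\Lambda(s_i,d_i)$ itself is allowed in Theorem~\ref{th:main} for every non-integer $s_i$.
\end{remark}

\appendix
\section{Appendix}\label{se:app}

\begin{proof}[Proof of Lemma~\ref{le:exp}]
(i) Clearly $\Lambda\le\Lambda_T$. As $F$ is $(s+d)$-Lipschitz in $t$, a grid $T$ of mesh $\delta$ satisfies $\Lambda_T\le\Lambda+(s+d)\delta$. The second claim follows from $F(1,\ell)=\sum_j\ell_j$ for $\ell\in[0,1/2]^d$.

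(ii) Let $k=\lfloor d/s\rfloor$ and $T=\{2^{-j}:0\le j\le k\}$. Consider the weights $w_0=2^{-k}$ and $w_j=2^{j-1-k}$ for $1\le j\le k$, which sum to one. The function
\[
g(r)=\sum_{j=0}^kw_j\psi(2^{-j},r),\qquad r\in[0,1/2],
\]
vanishes at $0$ and is piecewise affine with nodes $2^{-m}$, $1\le m\le k+1$. At these nodes, $g(2^{-m})=2^{-m}\sum_{j<m}w_j=2^{-k-1}$. Hence $g\le2^{-k-1}$. Since $\sum_jw_j2^{-j}=2^{-k}+k2^{-k-1}$, every $\ell\in[0,1/2]^d$ satisfies
\[
\min_{t\in T}F(t,\ell)\le\sum_{j=0}^kw_jF(2^{-j},\ell)\le s(1-2^{-k})+(d-ks)2^{-k-1}=\bar\Lambda .
\]

(iii) Let $\ell_j=2^{-\lceil j/s\rceil}$. Each $t$ belongs to at most $s$ of the intervals $(\ell_j,2\ell_j)$, so $F(\cdot,\ell)$ is nonincreasing. Thus $\Lambda\ge F(1,\ell)=\sum_j\ell_j=\bar\Lambda$, and (ii) gives the reverse inequality.

(iv) Take all $\ell_j$ equal to $r=s/(s+d)$. Then $F(\cdot,\ell)$ decreases on $[0,r]$, increases on $[r,2r]$ and decreases on $[2r,1]$. Its minimum is $F(r,\ell)=F(1,\ell)=sd/(s+d)>s/2$. On the other hand, $\bar\Lambda<\int_0^\infty2^{-\lceil x/s\rceil}dx=s$. Also $\bar\Lambda<d/2$, because the integrand is $1/2$ on $(0,s]$ and at most $1/4$ on $(s,d]$.

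(v) Let $\ell'$ attain the maximum defining $\Lambda$. Then $\Lambda\le F(1,\ell')=\sum_j\psi(1,\ell_j')$, so by continuity there is $t_0\in[0,1]$ with $\sum_j\psi(t_0,\ell_j')=\Lambda$. Set $\ell_j=\psi(t_0,\ell_j')\le\ell_j'$. Then $\sum_j\ell_j=\Lambda$ and
\[
\psi(t,\ell_j)\ge\min\{\ell_j,(t-\ell_j')_+\}=\psi(\min\{t,t_0\},\ell_j').
\]
For $t\le t_0$ this gives $F(t,\ell)\ge F(t,\ell')\ge\Lambda$. For $t\ge t_0$ it gives $F(t,\ell)\ge\sum_j\psi(t_0,\ell_j')=\Lambda$.
\end{proof}

\end{document}
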